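\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MH}{\mathrm{MH}}

\title{When Can MCMC Be Tuned by Its Acceptance Rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal scaling theory is put into practice by adjusting the proposal scale until the acceptance rate reaches a prescribed value. Agrawal, Vats, {\L}atuszy\'nski and Roberts derived such values for a large class of acceptance functions $g$. We ask for which $g$ this prescription determines a scale. With Gaussian random walk proposals, it does so on every target if and only if $b\mapsto e^{-b/2}g(e^b)$ is positive definite. In that case the limiting speed has a single peak, and on every target the acceptance rate is completely monotone in the proposal variance. Otherwise, scales differing by an arbitrarily large factor can give the same acceptance rate. The Metropolis, Barker, generalized Barker and B\'edard functions satisfy the condition, while some increasing concave functions do not. We also characterize the proposals that can replace the Gaussian, extend a theorem of Sherlock on pseudo-marginal algorithms to arbitrary noise, and find every pair of optimal scale and optimal acceptance rate that occurs in the class. The supremum of these rates is about $0.241$.
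\end{abstract}

\section{Introduction}
\label{sec:intro}

A random walk Markov chain Monte Carlo (MCMC) algorithm needs a step size, and the step size is usually chosen by watching the acceptance rate. For the Metropolis-Hastings (MH) acceptance function, the value to aim for is the $0.234$ of \cite{rgg}. Other acceptance functions, above all that of \cite{barker}, are used when the ratio of target densities cannot be evaluated \citep{glr,vats,lam}. For a class $\cA$ containing these functions, \cite{avlr} computed the speed of the limiting diffusion on product targets. Their advice has two steps. First maximize the speed, and record the asymptotically optimal acceptance rate (AOAR); for Barker's function this is $0.158$. Then, on the target at hand, find the scale at which the acceptance rate equals the AOAR.

Both steps presume that an equation has one solution. For the second step the presumption is familiar from adaptive MCMC, where it is customary to assume that the acceptance rate decreases with the scale, or at least crosses the desired level once \citep{ar,at,gfs}. For MH this has been proved on elliptically symmetric unimodal targets \citep{sr,vihola}, and failures of monotonicity have also been noted \citep{hastie}. We know of no description of the acceptance functions or proposals for which it holds on all targets. For the first step, \cite{avlr} maximize the speed numerically, one function at a time. The closest general result is due to \cite{sherlock}, who confines the optimal scale of pseudo-marginal MH to $[2.38,2\sqrt2]$ when the noise in the log-target has a log-concave density.

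We show that one condition governs both steps: positive definiteness of $e^{-b/2}g(e^b)$, where $g$ is the acceptance function. The acceptance rate is monotone on every target exactly when this holds and the characteristic function of the proposal is nonincreasing along rays. The same condition forces the speed to have a single maximum, which lies in $(2,2\sqrt2)$. It also yields guarantees that need no assumption on the target. For example, if Barker's algorithm on $\R^d$ is tuned to $0.158$, its mean squared jump is at least $0.989(1-2.31/d)$ times that at any smaller scale. Finally, we determine all optimal values that occur in $\cA$. The MH value $0.234$ is the largest AOAR among nondecreasing acceptance functions, but not in the whole class.

Several of our tools come from elsewhere. \cite{vlz} parametrize balancing functions by even functions. \cite{baxendale} proved that Gaussian random walk MH is a positive operator by writing the minimum of two numbers as an inner product; see also \cite{doucet}. For MH, the sufficiency half of our Theorem~\ref{thm:mono} is a short step from that idea. Positive definite functions of a log-ratio are standard in the theory of matrix means \citep{hk,bp}. The sub-Gaussian estimate behind Theorem~\ref{thm:peak} adapts an argument of \cite{banaszczyk} for lattices.

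Section~\ref{sec:class} introduces the condition and checks it on examples. The results are stated in Section~\ref{sec:main}, evaluated numerically in Section~\ref{sec:num}, and discussed in Section~\ref{sec:conc}. The appendices contain the proofs.

\section{Positive definite acceptance functions}
\label{sec:class}

A \emph{target} is any probability density $p$ on $\R^d$. Let $q$ be a symmetric density on $\R^d$, with characteristic function $\hat q(\omega)=\int\cos(\omega\cdot z)q(z)\,dz$. From the state $x$, the algorithm proposes $y=x+\sigma Z$ with $Z\sim q$, and accepts with probability $g(p(y)/p(x))$. Its acceptance rate in stationarity is
\[
A(\sigma)=\iint p(x)\,g\!\left(\frac{p(x+\sigma z)}{p(x)}\right)q(z)\,dz\,dx,\qquad \sigma>0.
\]
By a \emph{Gaussian proposal} we mean $Z\sim N(0,\mathbf I_d)$. Other covariance matrices reduce to this one by a linear change of variables. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

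\begin{defi}[\citealp{avlr}]
The class $\cA$ consists of the functions $g:[0,\infty)\to[0,1]$ such that $g(0)=0$, $g(z)=zg(1/z)$ for $z>0$, and $b\mapsto g(e^b)$ is Lipschitz on $\R$. We exclude $g\equiv0$.
\end{defi}

For $g\in\cA$, put
\[
\psi(b)=e^{-b/2}g(e^b),\qquad m(\xi)=\frac1{2\pi}\int_\R\psi(b)e^{-i\xi b}\,db .
\]
The identity $g(z)=zg(1/z)$ says that $\psi$ is even, so $0\le\psi(b)\le e^{-|b|/2}$.

\begin{defi}
We call $g\in\cA$ \emph{positive definite}, and write $g\in\cA_+$, if $\sum_{i,j}c_ic_j\psi(b_i-b_j)\ge0$ for all finite collections of real numbers $b_i,c_i$.
\end{defi}

By Bochner's theorem, $g\in\cA_+$ if and only if $m\ge0$. In that case
\begin{equation}
\label{eq:bochner}
\psi(b)=\int_\R e^{i\xi b}m(\xi)\,d\xi,\qquad \int_\R m(\xi)\,d\xi=g(1)>0 .
\end{equation}

Every example of \cite{avlr} is positive definite. For $g_\MH(z)=1\wedge z$,
\[
\psi(b)=e^{-|b|/2},\qquad m_\MH(\xi)=\frac1{2\pi(\xi^2+1/4)},
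\]
and Lazy-MH is a multiple of this. For their generalized Barker function $g^{\rm R}_r(z)=z(z^r-1)/(z^{r+1}-1)$, a classical Fourier integral gives
\[
\psi(b)=\frac{\sinh(rb/2)}{\sinh((r+1)b/2)},\qquad
m(\xi)=\frac{1}{r+1}\,\frac{\sin\vartheta}{\cosh(2\vartheta\xi)-\cos\vartheta},\qquad \vartheta=\frac\pi{r+1}.
\]
The case $r=1$ is Barker's function $g_{\rm B}(z)=z/(1+z)$, with $m(\xi)=1/(2\cosh\pi\xi)$. The function of \cite{bedard} can be written as $g^{\rm H}_\tau(z)=\E[1\wedge ze^N]$ with $N\sim N(-\tau/2,\tau)$, and so has
\[
m(\xi)=m_\MH(\xi)\,\E e^{(1/2+i\xi)N}=m_\MH(\xi)\,e^{-\tau(\xi^2+1/4)/2}.
\]

The usual shape conditions do not imply positive definiteness. The function
\begin{equation}
\label{eq:clip}
g(z)=\min\{1,\ z,\ \sqrt z/2\}
\end{equation}
belongs to $\cA$ and is nondecreasing and concave. However, at the points $b=(0,\log4,\log16)$ with coefficients $c=(1,-2,1)$, the quadratic form equals $-1/2$.

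\section{Main theorems}
\label{sec:main}

For every target and every $g\in\cA$, the function $A$ is continuous, with $A(0+)=g(1)$ and $A(\infty)=0$ (Lemma~\ref{lem:basic}). Each level in $(0,g(1))$ is therefore reached at least once.

\begin{theorem}
\label{thm:mono}
Fix $d\ge1$, a symmetric density $q$ on $\R^d$, a function $g\in\cA$ and a level $a\in(0,g(1))$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every target, $A$ is nonincreasing.
\item For every target that is a finite mixture of Gaussians, the equation $A(\sigma)=a$ has exactly one solution.
\item $g\in\cA_+$, and $\sigma\mapsto\hat q(\sigma\omega)$ is nonincreasing on $(0,\infty)$ for every $\omega\in\R^d$.
\end{enumerate}
If $g\notin\cA_+$, then for each $R>1$ there is a finite mixture of Gaussians for which $A(\sigma)=a$ has at least three solutions, two of them with ratio greater than $R$.

If $g\in\cA_+$ and the proposal is Gaussian, then for every target there is a measure $\mu$ on $(0,\infty)$, of mass $g(1)$, such that
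\begin{equation}
\label{eq:cm}
A(\sigma)=\int e^{-\lambda\sigma^2}\mu(d\lambda).
\end{equation}
In particular, $A$ is strictly decreasing, and completely monotone in $\sigma^2$.
\end{theorem}

\begin{remark}
The condition on $q$ holds for all scale mixtures of centred Gaussians, including Student and Cauchy proposals. It fails whenever $\hat q$ takes a negative value, as it does for the uniform distribution on a ball or a cube. For those proposals, no choice of $g$ gives monotonicity on all targets.
\end{remark}

We turn to the level itself. Consider targets $\prod_{i\le d}f(x_i)$ and Gaussian proposals of variance $l^2/(d-1)$. Measure $l$ in units of $I^{-1/2}$, where $I=\int f'^2/f$. The limiting acceptance rate and speed obtained by \citet[Theorem~1 and Corollary~1]{avlr} are
\[
M_g(l)=\E\,g(e^B),\quad B\sim N(-l^2/2,\,l^2),\qquad\qquad h_g(l)=l^2M_g(l).
\]
Our results concern these explicit functions. An AOAR is the value of $M_g$ at a maximizer of $h_g$. We write $l_\MH\approx2.38$ for the maximizer in the MH case, where $M_\MH(l)=2\Phi(-l/2)$.

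\begin{theorem}
\label{thm:peak}
If $g\in\cA_+$, then $h_g$ has exactly one stationary point $l^*$ in $(0,\infty)$, which is its maximizer, and
\[
2<l^*<2\sqrt2,\qquad M_g(l^*)<g(1)/e .
\]
None of the constants $2$, $2\sqrt2$ and $1/e$ can be improved. If $g$ is also nondecreasing, then $l^*\ge l_\MH$ and
\[
h_g(2.6)\ge0.986\,h_g(l^*).
\]
In contrast, some members of $\cA$ have more than one AOAR.
\end{theorem}

Together, the two theorems answer the question in the title.

\begin{corollary}
\label{cor:iff}
Let $g\in\cA$, fix $d\ge1$, and let the proposal be Gaussian. Then $g\in\cA_+$ if and only if $g$ has a unique AOAR and, on every target, exactly one scale attains it.
\end{corollary}

The representation \eqref{eq:cm} also says something about the quality of this scale. Let $J(\sigma)=\E|X_1-X_0|^2$ be the mean squared jump of the stationary chain.

\begin{corollary}
\label{cor:jump}
Let $g\in\cA_+$, let the proposal be Gaussian, and let $p$ be any target on $\R^d$.
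\begin{enumerate}[(a)]
\item If $A(\sigma)=g(1)e^{-L}$, then $J(\sigma)\ge(1-2L/d)\,Le^{1-L}\,J(\sigma')$ for all $\sigma'\le\sigma$.
\item Put $x_d=(d+4-\sqrt{d^2+16})/4$, so that $1-2/d<x_d<1$. At every stationary point of $J$, the acceptance rate is at most $g(1)e^{-x_d}$.
\end{enumerate}
\end{corollary}

\begin{remark}
For MH, the smaller asymptotic ceiling $0.234$ is known under structural assumptions on the target \citep{sr,yrr}. Corollary~\ref{cor:jump} assumes nothing about the target, and for Barker's function it is close to the product-target value; see Section~\ref{sec:num}.
\end{remark}

\subsection{Results for some other acceptance rules}

Some important rules are not functions of $p(y)/p(x)$ alone, and so lie outside $\cA$. They have the same positivity, and the proofs carry over.

\begin{corollary}
\label{cor:other}
With Gaussian proposals and any target, \eqref{eq:cm} and Corollary~\ref{cor:jump} hold, with $A(0+)$ in place of $g(1)$, for each of the following.
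\begin{enumerate}[(a)]
\item Delayed acceptance \citep{banterle}: $p=\prod_{j\le n}p_j$ with $p_j\ge0$, and the acceptance probability is $\prod_j\{1\wedge p_j(y)/p_j(x)\}$.
\item The portkey Barker rule \citep{vats}, in the form $p(y)/\{p(x)+p(y)+c(x)+c(y)\}$ with $c\ge0$.
\item Pseudo-marginal MH \citep{andrieuroberts}, in which $p(x)$ is estimated by $p(x)W_x$, where $W_x\ge0$ has mean one and a law that may depend on $x$.
\end{enumerate}
Moreover, if $W,W'\ge0$ are independent and identically distributed with mean one, then $g_W(z)=\E\min(W,zW')$ is a nondecreasing member of $\cA_+$.
\end{corollary}

When the law of the noise does not depend on $x$, the limiting efficiency of pseudo-marginal MH found by \cite{strr} is $h_{g_W}$. Theorem~\ref{thm:peak} thus gives the interval $[2.38,2\sqrt2]$ of \cite{sherlock} for every noise distribution, with no log-concavity assumption. It adds that the efficiency is unimodal, and that $l=2.6$ always achieves $98.6\%$ of its maximum.

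\subsection{All optimal values in the class}

In the examples of \cite{avlr}, the AOAR never exceeds $0.234$ and the optimal scale is never below $2.38$. We now find the exact constraints. For $l>2$, write $u=l/2$ and let
\[
T_l=\begin{cases}[0,c],&l<l_\MH,\\ [0,\infty),&l=l_\MH,\\ [c,\infty),&l>l_\MH,\end{cases}
\]
where $c$ is the unique positive number for which
\begin{equation}
\label{eq:c}
\int_{T_l}(1+z^2-u^2)\,\phi(z+u)\,dz=0 .
\end{equation}
Put $\bar a(l)=2\int_{T_l}\phi(z+u)\,dz$. Call $(l,a)$ an \emph{optimal pair} for $g$ if $l$ maximizes $h_g$ and $a=M_g(l)$.

\begin{theorem}
\label{thm:range}
The optimal pairs of the members of $\cA$ are exactly the MH pair $(l_\MH,\bar a(l_\MH))$ and the pairs with
\[
l>2,\qquad 0<a<\bar a(l).
\]
The function $\bar a$ attains its maximum in $(2,l_\MH)$, and this maximum exceeds the AOAR of MH. If $g$ is nondecreasing, its optimal pairs satisfy $l\ge l_\MH$ and $a\le M_\MH(l_\MH)$.
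\end{theorem}

\section{Numerical results}
\label{sec:num}

The numbers in this section are evaluations of the formulas above, and involve no simulation.

The maximum of $\bar a$ is approximately $0.241$, at $l\approx2.28$. It is approached by continuous approximations to the following rule: use MH, but reject any move that changes the density by a factor of more than about $22$, in either direction. Thus lowering the acceptance function can call for shorter steps and a higher acceptance rate.

Table~\ref{tab:values} evaluates Corollary~\ref{cor:jump} at the rates recommended by \cite{avlr}. For Barker's algorithm, no sequence of targets with $d\to\infty$ has a limiting jump-optimal acceptance rate above $0.184$, and product targets already give $0.158$. In dimension $50$, which they use in their experiments, the ceiling is $0.192$ and the factor in Corollary~\ref{cor:jump}(a) is $0.943$.

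\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|ccc|c|c|}
\hline
&$g_\MH$&$g^{\rm R}_{10}$&$g^{\rm R}_5$&$g^{\rm R}_2$&$g^{\rm H}_1$&$g_{\rm B}$\\
\hline
$g(1)$&1&0.909&0.833&0.667&0.617&0.5\\
AOAR on product targets&0.234&0.229&0.223&0.197&0.189&0.158\\
Ceiling $g(1)/e$&0.368&0.335&0.307&0.246&0.228&0.184\\
Factor $Le^{1-L}$&0.923&0.944&0.958&0.979&0.985&0.989\\
\hline
\end{tabular}
\caption{The bounds of Corollary~\ref{cor:jump} as $d\to\infty$. Ceilings are rounded up and factors down.}
\label{tab:values}
\end{table}

For an explicit failure, take the function \eqref{eq:clip} and a Gaussian proposal. Apply Lemma~\ref{lem:osc} with $t=(1,4,16)$, $w=(4,4,1)/18$, $v=(4,-4,1)/18$ and $|\omega|=1$. At any prescribed finite set of scales, there are mixtures of Gaussians whose acceptance rate is arbitrarily close to
\[
\frac{30-e^{-\sigma^2/2}}{162},
\]
which is strictly increasing in $\sigma$.

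\section{Conclusions}
\label{sec:conc}

Reversibility requires $e^{-b/2}g(e^b)$ to be even. Tuning by acceptance rate on arbitrary targets requires it to be positive definite as well. The standard rules pass this test. For them, with Gaussian proposals, the monotonicity assumed in analyses of adaptive scaling always holds: for $0<a<g(1)$, the mean-field equation $d\log\sigma/dt=A(\sigma)-a$ has one equilibrium, which attracts every starting point. A new acceptance function, designed for instance to suit a Bernoulli factory, can be checked with a single Fourier transform.

Two limitations should be noted. Our counterexamples have many modes, and weaker conditions on $g$ may suffice on restricted classes of targets. Also, Corollary~\ref{cor:jump}(a) compares the tuned scale only with smaller ones. Longer steps can be much better when the target has several length scales. The constant $1/e$ is sharp over $\cA_+$, but we do not know whether any sequence of targets takes Barker's limiting optimal rate above its value on product targets.

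\appendix

\section{Proof of Theorem \ref{thm:mono}}

Put $k(s,t)=s\,g(t/s)$ for $s>0$, and $k(0,t)=0$. Then $k$ is symmetric and homogeneous of degree one, $0\le k(s,t)\le s\wedge t$, and
\begin{equation}
\label{eq:k}
k(s,t)=\sqrt{st}\;\psi(\log t-\log s),\qquad s,t>0 .
\end{equation}
In this notation,
\begin{equation}
\label{eq:AC}
A(\sigma)=\int C(\sigma z)q(z)\,dz,\qquad C(y)=\int K(x,x+y)\,dx,
\end{equation}
where $K(x,y)=k(p(x),p(y))$.

\begin{lemma}
\label{lem:basic}
Let $g\in\cA$. For every target, $A$ is continuous, $A(0+)=g(1)$ and $A(\infty)=0$. There is a constant $c_g$ such that $|A_p(\sigma)-A_{\tilde p}(\sigma)|\le c_g\|p-\tilde p\|_1$ for all targets $p,\tilde p$ and all $\sigma$.
\end{lemma}

\begin{proof}
Let $\gamma(b)=g(e^b)$ have Lipschitz constant $\ell$. We have $g(z)=\gamma(\log z)$ on $[1,\infty)$ and $g(z)=z\gamma(-\log z)$ on $(0,1]$, so $g$ is $(1+\ell)$-Lipschitz on $[0,\infty)$. The same then holds for $k$ in each argument, which gives the last claim with $c_g=2(1+\ell)$. Translation is continuous in $L^1$, so $C$ is continuous. Also $C(0)=g(1)$, $0\le C\le1$, and $C(y)\le\int p(x)\wedge p(x+y)\,dx\to0$ as $|y|\to\infty$. Now apply dominated convergence in \eqref{eq:AC}.
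\end{proof}

\begin{lemma}
\label{lem:gram}
Suppose that $K(x,y)=\int\overline{u_\xi(x)}\,u_\xi(y)\,\eta(d\xi)$, where $\eta$ is a $\sigma$-finite positive measure, $u$ is jointly measurable, and $A_0=\int\|u_\xi\|_2^2\,\eta(d\xi)<\infty$. Define $C$ and $A$ by \eqref{eq:AC}. Then there is a function $S\ge0$ on $\R^d$, with integral $A_0$, such that
\[
C(y)=\int e^{i\omega\cdot y}S(\omega)\,d\omega,\qquad A(\sigma)=\int\hat q(\sigma\omega)S(\omega)\,d\omega .
\]
For a Gaussian proposal, \eqref{eq:cm} holds with $\mu$ of mass $A_0$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the unitary Fourier transform. By Plancherel's theorem,
\[
\int\overline{u_\xi(x)}\,u_\xi(x+y)\,dx=\int e^{i\omega\cdot y}|\mathcal Fu_\xi(\omega)|^2\,d\omega .
\]
Take $S=\int|\mathcal Fu_\xi|^2\eta(d\xi)$. Fubini's theorem applies by the Cauchy-Schwarz inequality and $A_0<\infty$. In the Gaussian case, let $\mu$ be the image of $S(\omega)\,d\omega$ under $\omega\mapsto|\omega|^2/2$. It has no mass at zero.
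\end{proof}

The next lemma supplies the converse. It uses targets that take finitely many values, finely interleaved, in proportions that vary as a plane wave.

\begin{lemma}
\label{lem:osc}
Let $g\in\cA$ and $\omega\ne0$. Take finitely many triples $(t_j,w_j,v_j)$ with $t_j>0$, $|v_j|\le w_j$ and $0<\sum_j(w_j+|v_j|)\le1$. Put
\[
A_*(\sigma)=\frac{\sum_{i,j}k(t_i,t_j)\{w_iw_j+\tfrac12v_iv_j\,\hat q(\sigma\omega)\}}{\sum_jt_jw_j}.
\]
For any finite set of scales and any $\delta>0$, there is a finite mixture of Gaussians with $|A-A_*|<\delta$ at those scales.
\end{lemma}

\begin{proof}
Finite mixtures of Gaussians are $L^1$-dense among densities. By Lemma~\ref{lem:basic}, it is enough to find any target with the stated property.

Let $D=[-n,n]^d$ and $f_j(x)=\{w_j+v_j\cos(\omega\cdot x)\}1_D(x)$, so that $f_j\ge0$ and $\sum_jf_j\le1$. Divide $D$ into $N^d$ congruent cubes. In each cube $Q$, choose disjoint subsets of volumes $\int_Qf_j$, and let $E_j^N$ be the union over cubes of the $j$th subsets. As $N\to\infty$, we have $\int_{E_j^N}F\to\int f_jF$ for continuous $F$, and hence for all $F\in L^1$.

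Consider the target $p_N=\sum_jt_j1_{E_j^N}\big/\sum_jt_j\int f_j$, and write $q_\sigma$ for the density of $\sigma Z$. Since $k$ is homogeneous and vanishes when either argument does,
\[
A_{p_N}(\sigma)=\frac{\sum_{i,j}k(t_i,t_j)\int_{E_i^N}q_\sigma*1_{E_j^N}}{\sum_jt_j\int f_j}.
\]
The functions $q_\sigma*1_{E_j^N}$ converge pointwise and boundedly to $q_\sigma*f_j$, and therefore in $L^1(D)$. It follows that
\[
\int_{E_i^N}q_\sigma*1_{E_j^N}\;\longrightarrow\;\iint f_i(x)f_j(x+y)q_\sigma(y)\,dx\,dy .
\]
Now let $n\to\infty$. Because $\omega\ne0$, we have $|D|^{-1}\int f_j\to w_j$ and, boundedly in $y$,
\[
|D|^{-1}\int f_i(x)f_j(x+y)\,dx\;\longrightarrow\;w_iw_j+\tfrac12v_iv_j\cos(\omega\cdot y).
\]
Hence $\lim_n\lim_NA_{p_N}(\sigma)=A_*(\sigma)$ for each $\sigma$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:mono}]
Let $g\in\cA_+$. By \eqref{eq:bochner} and \eqref{eq:k}, Lemma~\ref{lem:gram} applies with $\eta(d\xi)=m(\xi)\,d\xi$ and $u_\xi=p^{1/2+i\xi}$, set to zero where $p=0$. Here $A_0=g(1)$. This proves \eqref{eq:cm}, and shows that (iii) implies (i).

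To see that (iii) implies (ii), let $p$ be a finite mixture of Gaussians. Then $\int C\le(\int\sqrt p)^2<\infty$, so $S$ has a continuous version, with $S(0)=(2\pi)^{-d}\int C>0$. Suppose that $A(\sigma_1)=A(\sigma_2)$ with $\sigma_1<\sigma_2$. The nonnegative continuous function $\hat q(\sigma_1\omega)-\hat q(\sigma_2\omega)$ must then vanish on a ball around the origin. Iterating, for all small $\omega$ we get $\hat q(\omega)=\hat q((\sigma_1/\sigma_2)^n\omega)\to1$. This is impossible because $q$ is a density. Thus $A$ is strictly decreasing, and (ii) follows from Lemma~\ref{lem:basic}.

Now suppose that (iii) fails. We claim that there are $t_1,\dots,t_n>0$, real $v_1,\dots,v_n$, $\omega\ne0$ and $\sigma_1<\sigma_2$ with
\begin{equation}
\label{eq:sign}
\{\hat q(\sigma_2\omega)-\hat q(\sigma_1\omega)\}\sum_{i,j}k(t_i,t_j)v_iv_j>0 .
\end{equation}
If the condition on $q$ fails, take $n=t_1=v_1=1$ and use $k(1,1)=g(1)>0$. If $g\notin\cA_+$, choose $b_j,c_j$ with $\sum c_ic_j\psi(b_i-b_j)<0$, and put $t_j=e^{b_j}$ and $v_j=c_j/\sqrt{t_j}$. The sum in \eqref{eq:sign} is then negative by \eqref{eq:k}. For any $\omega\ne0$, $\hat q(\sigma\omega)$ tends to $1$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$. So \eqref{eq:sign} holds for all small $\sigma_1$ and large $\sigma_2$, and in this case we may take $\sigma_2/\sigma_1>R$.

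It remains to place the increase at the level $a$. Fix $0<w^-<a/g(1)<w^+<1$. For $w\in[w^-,w^+]$ and small $\epsilon>0$, form $A_*$ from the triples
\[
(1,w,0)\qquad\text{and}\qquad(t_j,\epsilon|v_j|,\epsilon v_j),\quad j=1,\dots,n.
\]
By \eqref{eq:sign}, $A_*(\sigma_1)<A_*(\sigma_2)$. As $\epsilon\to0$, both values tend to $wg(1)$. For a sufficiently small fixed $\epsilon$, their average is therefore below $a$ at $w=w^-$ and above $a$ at $w=w^+$. By continuity it equals $a$ for some $w$. Lemma~\ref{lem:osc} then gives a finite mixture of Gaussians with
\[
A(\sigma_1)<a<A(\sigma_2).
\]
So (i) fails. By Lemma~\ref{lem:basic}, the equation $A(\sigma)=a$ has a solution in each of $(0,\sigma_1)$, $(\sigma_1,\sigma_2)$ and $(\sigma_2,\infty)$. So (ii) fails as well, and the statement about $R$ follows.
\end{proof}

\section{Proof of Theorem \ref{thm:peak}}

For any $g\in\cA$, expanding the density of $B$ gives
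\begin{equation}
\label{eq:h}
h_g(l)=l^2e^{-l^2/8}\int\psi(lz)\phi(z)\,dz=l\,e^{-l^2/8}\int\psi(b)\phi(b/l)\,db .
\end{equation}
Thus $h_g$ is positive and smooth. It tends to zero at $0$ and $\infty$, since $h_g\le h_\MH$. Let $\nu_l$ be the probability measure with density proportional to $\psi(lz)\phi(z)$, and let $s_2$ and $s_4$ be its second and fourth moments. Differentiating the last expression in \eqref{eq:h},
\begin{equation}
\label{eq:Lambda}
\Lambda_g(l):=\frac{d\log h_g}{d\log l}=1-\frac{l^2}4+s_2,\qquad
\frac{d\Lambda_g}{d\log l}=-\frac{l^2}2-2s_2+s_4-s_2^2 .
\end{equation}
The following lemma uses the nonnegativity of both $\psi$ and $m$.

\begin{lemma}
\label{lem:mom}
If $g\in\cA_+$, then $0<s_2<1$ and $s_4<6s_2+1$ for every $l>0$.
\end{lemma}

\begin{proof}
For real $t$, a shift of variable and \eqref{eq:bochner} give
\[
\int e^{tz}\psi(lz)\phi(z)\,dz=e^{t^2/2}\int\psi(lz+lt)\phi(z)\,dz
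=e^{t^2/2}\int\cos(lt\xi)\,e^{-l^2\xi^2/2}m(\xi)\,d\xi .
\]
Let $\tilde m$ be the probability density proportional to $e^{-l^2\xi^2/2}m(\xi)$. Then
\begin{equation}
\label{eq:mgf}
\int e^{tz}\nu_l(dz)=e^{t^2/2}\int\cos(lt\xi)\,\tilde m(\xi)\,d\xi\le e^{t^2/2}.
\end{equation}
Differentiating the equality twice at $t=0$ yields $s_2=1-l^2\int\xi^2\tilde m(\xi)\,d\xi<1$. Also $s_2>0$, because $\nu_l$ has a density.

On $(\sqrt6,\infty)$, the function $\log(z^4-6z^2)=2\log z+\log(z-\sqrt6)+\log(z+\sqrt6)$ is concave. At $z=3$ it has value $\log27$ and slope $8/3$. Hence, for all real $z$,
\[
z^4-6z^2\le27e^{8(|z|-3)/3}\le54e^{-8}\cosh(8z/3).
\]
By \eqref{eq:mgf}, $s_4-6s_2\le54e^{-8+32/9}<54e^{-4}<1$.
\end{proof}

\begin{lemma}
\label{lem:incr}
If $g\in\cA$ is nondecreasing, then $\Lambda_g\ge\Lambda_\MH$.
\end{lemma}

\begin{proof}
We have $\psi(b)=g(e^{|b|})e^{-|b|/2}$. So $\nu_l$ is obtained from its MH counterpart by reweighting with a nondecreasing function of $z^2$. This cannot decrease $s_2$.
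\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:peak}]
\emph{Uniqueness.} By Lemma~\ref{lem:mom}, $\Lambda_g$ is positive on $(0,2]$ and negative on $[2\sqrt2,\infty)$. At any zero of $\Lambda_g$ we have $l^2/2=2+2s_2$, so
\[
\frac{d\Lambda_g}{d\log l}=s_4-s_2^2-4s_2-2<-(1-s_2)^2\le0 .
\]
A smooth function with negative derivative at each of its zeros has at most one zero. Hence there is exactly one stationary point $l^*$. It is the maximizer, and it lies in $(2,2\sqrt2)$.

\emph{The acceptance rate.} By \eqref{eq:bochner} and \eqref{eq:h},
\begin{equation}
\label{eq:Mspec}
M_g(l)=\int e^{-x}m(\xi)\,d\xi,\qquad x=l^2(\xi^2+1/4)/2 .
\end{equation}
Stationarity of $l^2M_g(l)$ means that $\int(1-x)e^{-x}m(\xi)\,d\xi=0$. Therefore $M_g(l^*)=\int xe^{-x}m(\xi)\,d\xi<g(1)/e$.

\emph{Sharpness.} For $g^{\rm H}_\tau$, the probability density $m/g(1)$ concentrates at zero as $\tau\to\infty$. By \eqref{eq:Mspec}, $M_g(l)/g(1)\to e^{-l^2/8}$ uniformly on $[2,2\sqrt2]$. So $l^*\to2\sqrt2$ and $M_g(l^*)/g(1)\to1/e$. Next, $\psi(b)=e^{-\kappa|b|}$ defines a member of $\cA_+$ for each $\kappa\ge1/2$. As $\kappa\to\infty$, $s_2\to0$ uniformly in $l\ge2$, so $l^*=2\sqrt{1+s_2}\to2$.

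\emph{Nondecreasing functions.} Lemmas~\ref{lem:mom} and~\ref{lem:incr} give $\Lambda_\MH(l)\le\Lambda_g(l)\le2-l^2/4$. The first inequality shows that $l^*\ge l_\MH$. If $l^*\le2.6$, integrating it gives
\[
\frac{h_g(2.6)}{h_g(l^*)}\ge\frac{h_\MH(2.6)}{h_\MH(l^*)}\ge\frac{h_\MH(2.6)}{h_\MH(l_\MH)}>\frac{1.3087}{1.3258}>0.987 .
\]
If $l^*>2.6$, integrating the second inequality gives
\[
\frac{h_g(2.6)}{h_g(l^*)}\ge\frac{2.6^2e^{-2.6^2/8}}{\max_ll^2e^{-l^2/8}}=0.845\,e^{0.155}>0.986 .
\]

\emph{Non-uniqueness in $\cA$.} Let $g_c\in\cA$ vanish on $[e^{-c},e^c]$, and call its speed $h_c$. Then $s_2\ge c^2/l^2$, so $\Lambda_{g_c}\ge c^2/16-3$ on $(0,4]$. For large $c$, every maximizer of $h_c$ thus exceeds $4$, and $h_c(4)/h_c(3)\to\infty$ as $c\to\infty$.

Suppose that $(1-\beta)h_\MH+\beta h_c$ has a unique maximizer for every $\beta\in[0,1]$. These maximizers lie in a compact subset of $(0,\infty)$, so they depend continuously on $\beta$. The maximizer then equals $3$ for some $\beta\in(0,1)$. Put $\delta=h_\MH(l_\MH)-h_\MH(3)>0$. Comparing $l=3$ with $l=l_\MH$ and with $l=4$ gives
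\[
\beta h_c(3)\ge(1-\beta)\delta,\qquad\beta\{h_c(4)-h_c(3)\}\le(1-\beta)h_\MH(3).
\]
Hence $h_c(4)/h_c(3)\le1+h_\MH(3)/\delta$, which is false for large $c$. So some $(1-\beta)g_\MH+\beta g_c\in\cA$ has two maximizers. Their acceptance rates differ, because $M_g=h_g/l^2$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[\bf Proof of Corollary \ref{cor:iff}]
If $g\in\cA_+$, Theorem~\ref{thm:peak} gives a unique AOAR in $(0,g(1))$, and by \eqref{eq:cm} it is attained exactly once. Suppose instead that $g\notin\cA_+$ has a unique AOAR $a$, which is necessarily positive. If $a<g(1)$, Theorem~\ref{thm:mono} gives a target with at least three solutions. If $a\ge g(1)$, take $p$ uniform on a cube. Then $A(\sigma)$ is $g(1)$ times the probability of proposing inside the cube. So $A(\sigma)<a$ for all $\sigma>0$, and there is no solution.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:jump}]
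Regard $A$ and $J$ as functions of $s=\sigma^2$, and let $\phi_s$ be the $N(0,s\mathbf I_d)$ density. Then $A=\int C\phi_s$ and $J=\int|y|^2C(y)\phi_s(y)\,dy$. Since $2s^2\partial_s\phi_s(y)=(|y|^2-sd)\phi_s(y)$,
\begin{equation}
\label{eq:J}
J(s)=sd\,A(s)+2s^2A'(s).
\end{equation}

(a) By \eqref{eq:cm}, $A'\le0$ and $\log A$ is convex in $s$. Hence $A(ts)\le g(1)e^{-tL}$ for $0<t\le1$, and $sA'(s)\ge-LA(s)$. By \eqref{eq:J},
\[
J(ts)\le sd\,g(1)\,te^{-tL}\le\frac{sd\,g(1)}{eL},\qquad J(s)\ge s(d-2L)g(1)e^{-L}.
\]
These give the claim when $d>2L$. Otherwise the claim is trivial.

(b) By \eqref{eq:cm} and \eqref{eq:J}, $J'(s)=\int P(\lambda s)e^{-\lambda s}\mu(d\lambda)$, where $P(x)=d-(d+4)x+2x^2$. The smaller root of $P$ is $x_d$, and $P'(x_d)=-\Delta$ with $\Delta=\sqrt{d^2+16}$. By convexity,
\[
P(x)\ge-\Delta(x-x_d)\ge\Delta(1-e^{x-x_d}).
\]
Therefore $J'(s)\ge\Delta\{A(s)-g(1)e^{-x_d}\}$, and the claim follows.
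\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:other}]
In each case \eqref{eq:AC} holds for a suitable $K$, as does the formula for $J$ in terms of $C$. The proof of Corollary~\ref{cor:jump} used only these formulas and \eqref{eq:cm}. So it is enough to check the hypothesis of Lemma~\ref{lem:gram}.

(a) Here $K(x,y)=\prod_j\{p_j(x)\wedge p_j(y)\}$. Take $u_\xi=\prod_jp_j^{1/2+i\xi_j}$ for $\xi\in\R^n$, and $\eta(d\xi)=\prod_jm_\MH(\xi_j)\,d\xi_j$. Then $A_0=1$.

(b) Here $K(x,y)=p(x)p(y)/\{p(x)+c(x)+p(y)+c(y)\}$. Take $u_\xi=p\,e^{-\xi(p+c)}$, with $\eta$ Lebesgue measure on $(0,\infty)$. Then $A_0\le1/2$.

(c) In stationarity the current weight is size-biased, so $K(x,y)=\E\min\{p(x)W_x,\,p(y)W'_y\}$, where the two weights are independent. Take $u_\xi(x)=p(x)^{1/2+i\xi}\,\E W_x^{1/2+i\xi}$ and $\eta(d\xi)=m_\MH(\xi)\,d\xi$. Then $|u_\xi|^2\le p$, so $A_0\le1$.

In all three cases $A(\sigma)>0$, so $A_0=A(0+)>0$.

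Finally, $g_W$ is nondecreasing and takes values in $[0,1]$. It satisfies $g_W(z)=zg_W(1/z)$ by exchangeability. The map $b\mapsto\min(W,e^bW')$ is $W$-Lipschitz, so $g_W\in\cA$. By \eqref{eq:bochner} and \eqref{eq:k} applied to MH,
\[
e^{-b/2}g_W(e^b)=\int e^{i\xi b}\,\big|\E W^{1/2+i\xi}\big|^2\,m_\MH(\xi)\,d\xi ,
\]
so $g_W\in\cA_+$.
\end{proof}

\section{Proof of Theorem \ref{thm:range}}

Setting $\rho(b)=g(e^b)$ for $b\ge0$ identifies $\cA$ with the nonzero Lipschitz functions $\rho:[0,\infty)\to[0,1]$. Fix $l=2u$. By \eqref{eq:h} and \eqref{eq:Lambda},
\[
M_g(l)=2\int_0^\infty\rho(lz)\phi(z+u)\,dz,
\]
and $h_g'(l)$ has the sign of
\[
D(\rho)=\int_0^\infty\rho(lz)(1+z^2-u^2)\phi(z+u)\,dz .
\]
If $l\le2$ then $D(\rho)>0$, so $l$ is not a maximizer. Let $l>2$. The factor $1+z^2-u^2$ changes sign once, from negative to positive. By Theorem~\ref{thm:peak}, $D(1)$ has the sign of $l_\MH-l$. So for $l\ne l_\MH$, equation \eqref{eq:c} has a unique positive solution $c$, and $1+c^2-u^2$ has the sign of $l_\MH-l$.

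\emph{Necessity.} Let $l$ maximize $h_g$, so that $D(\rho)=0$. If $l<l_\MH$, then
\begin{align*}
(1+c^2-u^2)M_g(l)&=2\int_0^\infty\rho(lz)(c^2-z^2)\phi(z+u)\,dz\\
&<2\int_0^c(c^2-z^2)\phi(z+u)\,dz=(1+c^2-u^2)\,\bar a(l).
\end{align*}
The inequality is strict because the continuous function $\rho(lz)$ cannot equal $1_{[0,c]}(z)$ almost everywhere. If $l>l_\MH$, the same argument applies with $u^2-1-c^2$, $z^2-c^2$ and $[c,\infty)$ in place of $1+c^2-u^2$, $c^2-z^2$ and $[0,c]$. If $l=l_\MH$, then $M_g(l)\le\bar a(l)$, with equality only for MH.

\emph{Sufficiency.} Multiplying $g$ by a constant in $(0,1]$ preserves the maximizer and multiplies the AOAR by that constant. This settles $l=l_\MH$. For other $l$, it is enough to find functions with maximizer $l$ and AOAR tending to $\bar a(l)$. For $n\ge1$ and $c'>0$, put
\[
\rho_{n,c'}(b)=\begin{cases}1\wedge(lc'/b)^n,&l<l_\MH,\\ 1\wedge\{b/(lc')\}^n,&l>l_\MH.\end{cases}
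\]
These functions are Lipschitz. As $n\to\infty$, $D(\rho_{n,c'})$ tends to the integral in \eqref{eq:c} with $c'$ in place of $c$, and that integral changes sign strictly at $c'=c$. Since $D(\rho_{n,c'})$ is continuous in $c'$, there are $c_n\to c$ with $D(\rho_{n,c_n})=0$ for all large $n$. Let $g_n$ and $\psi_n$ be the corresponding functions. Then $l$ is a stationary point of $h_{g_n}$, and $M_{g_n}(l)\to\bar a(l)$.

It remains to show that $l$ is the global maximizer. By \eqref{eq:h},
\[
h_{g_n}(e^r)=2\exp(2r-e^{2r}/8)\int_\R\psi_n(e^{r+t})\,\phi(e^t)\,e^t\,dt .
\]
The function $\psi_n(e^t)=\rho_{n,c_n}(e^t)\exp(-e^t/2)$ is log-concave in $t$, so the integrand is jointly log-concave in $(r,t)$. Marginals of log-concave functions are log-concave \citep{prekopa}. Hence $h_{g_n}(e^r)$ is strictly log-concave in $r$, and its stationary point is its unique maximizer.

\emph{Nondecreasing functions.} Lemma~\ref{lem:incr} gives $l\ge l_\MH$ at any maximizer. Then $M_g(l)\le M_\MH(l)\le M_\MH(l_\MH)$.

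\emph{The maximum of $\bar a$.} For $l\ge l_\MH$ we have $\bar a(l)\le M_\MH(l)\le M_\MH(l_\MH)$. Now let $1<u<l_\MH/2<1.2$. Equation \eqref{eq:c} says that $u^2-1$ is the mean of $z^2$ under the density proportional to $\phi(z+u)$ on $[0,c]$. This mean decreases in $u$ and increases in $c$. So $c$ increases from $0$ to $\infty$ as $u$ crosses the interval, and $\bar a$ has the limits $0$ and $M_\MH(l_\MH)$ at its two ends. With $v=u+c$, equation \eqref{eq:c} becomes
\begin{equation}
\label{eq:uv}
\bar a=2\{\Phi(v)-\Phi(u)\}=u\phi(u)+(v-2u)\phi(v).
\end{equation}
Implicit differentiation gives
\[
\frac{d\bar a}{du}=\frac{4\phi(u)}{1+c^2-u^2}\left\{1-e^{-uc-c^2/2}-\frac{c^2}2\right\}.
\]
The expression in braces increases in $u$, is concave in $c$ for $u\ge1$, and vanishes at $c=0$. It is positive at $(u,c)=(1,1.33)$ and negative at $(1.2,1.36)$. Hence $\bar a$ is strictly increasing while $c\le1.33$ and strictly decreasing once $c\ge1.36$. Its maximum is therefore attained with $c$ between these values, and it exceeds $M_\MH(l_\MH)$. This completes the proof. \qed

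Solving \eqref{eq:uv} together with $d\bar a/du=0$ numerically gives $u\approx1.141$, $c\approx1.352$ and $\bar a\approx0.241$. The corresponding cutoff for the density ratio is $e^{2uc}\approx22$.

\end{document}
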